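# Learning with High-Dimensional Gaussian Kernels in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a kernel support vector machine on $n$ examples to its statistical accuracy $1/\sqrt n$ takes quadratic time in the worst case by all known methods. This cost is unavoidable for algorithms that only evaluate the kernel. For smooth losses, the best known time is $n^{3/2}$. Can an algorithm that sees the coordinates of the data do better in high dimension, with no assumption on the data or on the spectrum of the kernel matrix?

We show that it can. For the Gaussian, Laplace, Matérn and rational quadratic kernels on $\mathbb R^d$, at any bandwidth, we reach excess risk $O(1/\sqrt n)$ in time $\tilde O(dn^{1.686})$ for every convex Lipschitz loss. For smooth losses the time is $\tilde O(dn^{1.3})$. We also solve the linear system of Gaussian process regression, at constant noise level and constant relative residual, in time $\tilde O(dn^{1.686})$. The main tool is a feature map that is as accurate as $t^2$ random Fourier features but consists of outer products of vectors of length $\tilde O(t)$. Fast matrix multiplication then lets us train without writing the features down.

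## 1 Introduction

Kernel methods fit a function of bounded norm in a reproducing kernel Hilbert space (RKHS). With no further assumptions, $n$ examples determine the best such function up to excess risk of order $1/\sqrt n$, so this is the accuracy at which training should stop. For the hinge loss, stochastic gradient methods and random features both need order $n^2$ time to reach it [10, 26]. For the squared loss, Nyström methods need order $n^{3/2}$ [28]. In each case the bottleneck is forming a matrix of kernel values or features, so faster linear algebra alone does not help.

Two lower bounds suggest that the quadratic cost might be necessary. Cesa-Bianchi, Mansour and Shamir [8] proved that, for the absolute loss, error $\epsilon$ requires $\Omega(\epsilon^{-4})$ entries of the kernel matrix. Their bound concerns algorithms that access the data only through the kernel. Backurs, Indyk and Schmidt [5] proved that Gaussian kernel SVM and ridge regression need $n^{2-o(1)}$ time under the Strong Exponential Time Hypothesis. Their bound concerns all algorithms, but only at superpolynomially small error. This leaves open the case that arises in learning. Given the points themselves, can we train a high-dimensional Gaussian kernel machine to statistical accuracy in time $n^{2-\Omega(1)}$?

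We give such an algorithm. The table shows worst-case running times for $d=n^{o(1)}$, omitting factors $n^{o(1)}$.

| Task | Previous | This paper |
|---|---|---|
| Convex Lipschitz loss, excess risk $O(1/\sqrt n)$ | $n^2$ | $n^{1.686}$ |
| Squared or logistic loss, excess risk $O(1/\sqrt n)$ | $n^{1.5}$ | $n^{1.3}$ |
| Solving $(K+I)\alpha=y$ to constant relative residual | $n^2$ | $n^{1.686}$ |

Our running times are nearly linear in $d$. The first and third are therefore subquadratic for all $d\le n^{0.31}$, and the second improves on $n^{3/2}$ for $d\le n^{0.19}$. To our knowledge, these are the first polynomial improvements that hold for arbitrary high-dimensional data.

The error of random features is proportional to the variance of a single feature. We write the kernel as a sum of terms in which the random feature is multiplied by a short explicit vector of small covariance. This lowers the variance by a factor $t$, so that $t$ samples do the work of $t^2$.

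**Outline.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 explains the approach and states the theorems. Section 5 builds the feature map and proves them. Two supporting lemmas are proved in the appendix.

## 2 Related Work

Random Fourier features [25] reach excess risk $O(1/\sqrt n)$ with $n$ features for Lipschitz losses [26], and with $\tilde O(\sqrt n)$ features for least squares [29]. Nyström methods give time $\tilde O(n^{3/2})$ for least squares and logistic regression [19, 28]. When the eigenvalues decay quickly, leverage score sampling and sketching reduce the number of features to about the statistical dimension [2, 4, 22]. That dimension can be $\Theta(n)$ at constant ridge parameter. There is also recent work on evaluating Fourier features quickly [18]. All of these methods produce every feature of every example.

Fast summation avoids forming the matrix. The fast Gauss transform [13] has cost exponential in $d$, and polynomial approximation [1] needs a bound on the diameter of the data. Hashing [9] estimates sums of nonnegative terms to relative error, whereas a trained predictor is a signed sum with heavy cancellation. Indyk et al. [14] multiply by a Gaussian kernel matrix in subquadratic time, assuming that its entries sum to $O(n)$. We need none of these conditions.

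Our construction uses several known ideas. Compressing a product feature map one factor at a time is tensor-train truncation [24], and a related compression was used for learning by Stoudenmire [30]. Those methods discard the truncated parts, while we keep them and estimate them by sampling. Removing large directions before sampling is also the principle of Hutch++ [20]. Evaluating a bilinear form at many points by fast matrix multiplication appears in multipoint polynomial evaluation [23], and related devices appear in correlation search [15, 32]. The optimization uses smoothing and accelerated minibatch methods [3, 12, 16].

## 3 Backgrounds

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|f\|_P$ for the $L^2(P)$ norm, and $\|f\|_k$ for the norm in the RKHS $\mathcal H_k$. For complex vectors, $\langle a,b\rangle=\sum_i a_i\bar b_i$ and $a\cdot b=\operatorname{Re}\langle a,b\rangle$. The latter makes $\mathbb C^D$ a real Euclidean space, and all Gram matrices and gradients refer to it.

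Time counts exact operations on real numbers. These include elementary functions, random draws, and evaluations of the loss or its derivative. The notation $\tilde O$ hides polylogarithmic factors, and $C$ denotes a large enough constant.

**Kernels.** Our results cover the following family.

**Definition 1.** Let $\kappa(r)=\mathbb E\,e^{-Sr^2/2}$, where $S>0$ is a random variable with $\mathbb E[S^c+S^{-c}]<\infty$ for some $c>0$. The kernels $\kappa(\|x-x'\|)$ and $\prod_{j=1}^d\kappa(x_j-x'_j)$ are called *standard*.

A constant $S$ gives the Gaussian kernel. A Gamma distributed $S$ gives the rational quadratic kernel. A Gamma distributed $1/S$ gives the Matérn kernels, including $e^{-\|x-x'\|_2}$ and $e^{-\|x-x'\|_1}$. Constants may depend on $\kappa$. The bandwidth is absorbed by rescaling the data, which are arbitrary.

**Risk.** For a loss $\ell$, let $\mathcal E_n(f)=\frac1n\sum_i\ell(f(x_i),y_i)$. For i.i.d. examples, let $\mathcal E(f)=\mathbb E\,\ell(f(x),y)$, where we assume $\mathbb E|\ell(0,y)|<\infty$. The kernel matrix of the examples is $K$.

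**Matrix Multiplication.** Let $\mathrm{MM}(b,t)\ge bt+t^2$ bound the cost of products of shapes $(b\times t)(t\times t)$ and $(t\times b)(b\times t)$. We have $\mathrm{MM}(t,t)=O(t^\omega)$ with $\omega=2.372$ [33], and $\mathrm{MM}(t^3,t)=O(t^{4.2})$ [17].

**Concentration and Optimization.** We use two published results.

**Fact 1** (matrix Chernoff and Bernstein [31]). *Let $X_i$ be independent Hermitian $D\times D$ matrices with $0\preceq X_i\preceq\rho I$. Suppose the eigenvalues of $\sum_i\mathbb EX_i$ lie in $[\mu_-,\mu_+]$. Then*
$$\Pr\Big[\lambda_{\min}\Big(\sum_iX_i\Big)\le\frac{\mu_-}2\Big]\le De^{-\mu_-/(8\rho)},\qquad \Pr\Big[\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\ge\epsilon\Big]\le2De^{-\epsilon^2/(2\rho(\mu_++\epsilon))}.$$

**Fact 2** (minibatch Katyusha [3, Section 5]). *Let $F(\theta)=\frac1n\sum_if_i(\theta)+\frac\sigma2\|\theta\|^2$, with each $f_i$ convex and $1$-smooth, and let $b\le n$. The expected suboptimality can be reduced by a factor $\epsilon$ using*
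$$O\big((n+b/\sqrt\sigma+\sqrt{n/\sigma})\log(1/\epsilon)\big)$$
*component gradients. These are needed only as sums over batches of size at most $b$, with $O(1)$ vector operations per batch.*

## 4 Overview

Suppose the feature vector of $x$ is an outer product $u(x)\psi(x)^\top$ of two vectors of length $t$. A linear predictor is then a bilinear form. Its values on $t$ points can be computed in time $t^\omega$, although these points have $t^3$ features in total. We want features of this shape that are as accurate as $t^2$ independent ones.

**Challenges.**

**I.** Taking both factors to be random features does not work. The result is a two-sample average, whose variance is in general of order $1/t$.

**II.** The variance drops to $1/t^2$ if $u$ is exact and has covariance at most $1/t$. But a factor of the kernel may have large eigenvalues, and what remains after removing them has high dimension.

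**III.** Fast multiplication needs large batches, and it yields a predictor in the feature space rather than in $\mathcal H_k$.

**Algorithm.**

**I.** We generate a random frequency in $\tilde O(d)$ steps, each with only polylogarithmically many outcomes (Section 5.1). An initial run of steps can then be tracked exactly while the others are sampled.

**II.** After each step, we project the tracked vector onto the span of $\tilde O(t)$ sampled points. The projection is passed to the next step. The residual has small covariance, and it also has low dimension, because one step can only enlarge the dimension slightly. For the residual we sample the remaining steps (Sections 5.2 and 5.3).

**III.** Acceleration permits large batches (Section 5.4). Iterative refinement with independent feature maps converts the result to a kernel expansion (Section 5.5).

**Main Theoretical Results.** Let $k$ be a standard kernel on $\mathbb R^d$ and let $R>0$.

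**Theorem 1.** *Let $\ell(\cdot,y)$ be convex and $1$-Lipschitz. Given any $n$ examples, Algorithm 3 runs in time $\tilde O(dn^{(\omega+1)/2})=\tilde O(dn^{1.686})$. With probability at least $0.9$, it returns $\hat f=\sum_i\alpha_ik(x_i,\cdot)$ with $\|\hat f\|_k\le15R$ and*
$$\mathcal E_n(\hat f)\le\inf_{\|f\|_k\le R}\mathcal E_n(f)+O(R/\sqrt n).$$
*For i.i.d. examples, the same statement holds with $\mathcal E$ in place of $\mathcal E_n$.*

This is the task of [8], whose lower bound also lets the output exceed the norm constraint. Replicating the examples a constant number of times makes the constant in our empirical bound as small as desired.

**Theorem 2.** *Suppose in addition that the derivative of $\ell(\cdot,y)$ is $\beta$-Lipschitz. From $n$ i.i.d. examples, one can compute in time $\tilde O(dn^{1.3})$ a predictor $g$ with*
$$\mathbb E\,\mathcal E(g)\le\inf_{\|f\|_k\le R}\mathcal E(f)+O\big((R+\beta R^2)/\sqrt n\big).$$
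*Evaluating $g$ takes time $\tilde O(d\sqrt n)$. The same holds, with $\beta=1$, for the squared loss with labels in $[-1,1]$.*

**Theorem 3.** *Take any $n$ points, $y\in\mathbb R^n$, $\lambda>0$ and $\eta\in(0,1)$. Let*
$$\mathrm{OPT}=\min_\alpha\big(\|K\alpha-y\|^2+\lambda\alpha^\top K\alpha\big)=\lambda y^\top(K+\lambda I)^{-1}y\le\|y\|^2.$$
*Algorithm 2 runs in time $\tilde O\big(d\,(n/(\eta^2\min\{\lambda,1\}))^{(\omega+1)/2}\big)$. With probability at least $0.99$, its output satisfies*
$$\|(K+\lambda I)\alpha-y\|^2\le\eta^2\,\mathrm{OPT},\qquad\|K\alpha-y\|^2+\lambda\alpha^\top K\alpha\le(1+\eta^2)\,\mathrm{OPT}.$$

Any subcubic multiplication algorithm gives an improvement. With Strassen's algorithm, the exponents $1.686$ and $1.3$ become $1.91$ and $1.46$.

## 5 Subquadratic Kernel Learning

We construct the feature map, bound its error and its cost, and then assemble the algorithms.

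### 5.1 Chain Kernels

Consider a Markov chain $a_0=1,a_1,\dots,a_L$ on $[Q]$ with transition probabilities $p_l(a',a)$. Attach to it real angles $\vartheta_l(a,x)$, each computable in constant time.

A *continuation* from $(l,a)$ is a path $\pi=(a_{l+1},\dots,a_L)$ of the chain started in state $a$ at time $l$. Define
$$\zeta_\pi(x)=\exp\Big(\mathrm i\sum_{j>l}\vartheta_j(a_j,x)\Big),\qquad k_{l,a}(x,x')=\mathbb E_\pi\,\zeta_\pi(x)\overline{\zeta_\pi(x')}.$$
Then $k_{L,a}=1$, and the Markov property gives
$$k_{l-1,a'}(x,x')=\sum_ap_l(a',a)\,e^{\mathrm i\vartheta_l(a,x)-\mathrm i\vartheta_l(a,x')}\,k_{l,a}(x,x').\tag{1}$$

**Definition 2.** If $k_{0,1}$ is real valued, we call it a *chain kernel* of length $L$ and width $Q$.

**Lemma 1.** *Let $k$ be standard and $\delta\in(0,1/2)$. One can draw in time $\tilde O(d)$ a chain kernel $k'$ with $d\le L=O(d\log(d/\delta))$ and $Q=O(\log^3(d/\delta))$ such that*
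$$\mathbb E|k'(x,x')-k(x,x')|\le\delta\qquad\text{for all }x,x'\in\mathbb R^d.$$

The proof is in Appendix A.1. For non-Gaussian kernels it uses a quadrature rule of polylogarithmic size. The rule depends only on $\kappa$ and the accuracy, and we regard it as part of the description of the kernel.

### 5.2 Constructing the Features

Let $P$ be a distribution on $\mathbb R^d$ from which we can sample, let $t\ge2$ be an integer, and let $\delta\le1/t^2$.

---

**Algorithm 1.** $z=\textbf{Features}(P,t,\delta)$

1. Draw $k'$ from Lemma 1. If $L>t$, use the single index $s=(0,1)$, set $u_s\equiv1$, $h\equiv0$ and $M=t^2$, and go to step 4.
2. Set $M=t$ and $T=\lceil Ct\log(tLQ/\delta)\rceil$. Let $h_{0,1}$ be a constant unit vector in $\mathbb C^T$, and let $h_{0,a}\equiv0$ for $a\ne1$.
3. For $l=1,\dots,L$, draw $T$ fresh *landmarks* from $P$. For each index $s=(l,a)$ with $a\in[Q]$, define
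$$v_s(x)=e^{\mathrm i\vartheta_l(a,x)}\Big(\sqrt{p_l(a',a)}\;h_{l-1,a'}(x)\Big)_{a'\in[Q]}\in\mathbb C^{QT}.$$
Let $U_s$ be an orthonormal basis for the span of the values of $v_s$ at the landmarks, padded with zero columns to size $QT\times T$. Define
$$h_s(x)=U_s^*v_s(x),\qquad u_s(x)=v_s(x)-U_sh_s(x).$$
After the last step, set $h=(h_{L,a})_{a\in[Q]}$.
4. For each index $s$, draw $M$ continuations $\pi_{s,j}$ from $s$, all independently. Set $\psi_s(x)=M^{-1/2}(\zeta_{\pi_{s,j}}(x))_{j\le M}$.
5. Return the map $z(x)=\big(h(x),\,(u_s(x)\psi_s(x)^\top)_s\big)$.

---

When $L>t$, the output consists of ordinary random features, which are already cheap enough in that range. In both cases the decomposition before step 4 is exact.

**Lemma 2.** *For all $x,x'$,*
$$k'(x,x')=\langle h(x),h(x')\rangle+\sum_s\langle u_s(x),u_s(x')\rangle\,k_s(x,x').\tag{2}$$
*Moreover, $\|z(x)\|=1$ and $\|v_s(x)\|\le1$.*

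*Proof.* The case $L>t$ is immediate. Otherwise, put
$$B_l=\sum_a\langle h_{l,a}(x),h_{l,a}(x')\rangle\,k_{l,a}(x,x').$$
Then $B_0=k'(x,x')$ and $B_L=\langle h(x),h(x')\rangle$. By (1) and the definition of $v_{l,a}$,
$$B_{l-1}=\sum_a\langle v_{l,a}(x),v_{l,a}(x')\rangle\,k_{l,a}(x,x')=B_l+\sum_a\langle u_{l,a}(x),u_{l,a}(x')\rangle\,k_{l,a}(x,x').$$
The second equality holds because $U_sU_s^*$ is an orthogonal projection. Summing over $l$ gives (2).

For $x=x'$, every $k_s(x,x)$ equals $1$ and all terms are nonnegative. Together with $\|\psi_s(x)\|=1$, this gives both norm statements. ∎

The purpose of the landmarks is to make every $u_s$ small in each fixed direction. The argument is the usual one for uniform Nyström sampling [27].

**Lemma 3.** *Given $k'$, with probability at least $1-\delta$ over the landmarks,*
$$\big\|\mathbb E_{x\sim P}\,u_s(x)u_s(x)^*\big\|\le M/t^2\qquad\text{for all }s.\tag{3}$$

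*Proof.* If $L>t$, both sides equal $1$. Otherwise fix $s=(l,a)$ and condition on the earlier landmarks, which determine the function $v_s$.

Let $\Sigma=\mathbb E_P\,v_sv_s^*$ and $\Gamma=\Sigma+I/t$. For each landmark $x$ of step $l$, the matrix
$$\Gamma^{-1/2}\big(v_s(x)v_s(x)^*+I/t\big)\Gamma^{-1/2}$$
is positive semidefinite, has mean $I$, and has norm at most $2t$. Let $\hat\Sigma$ be the average of $v_sv_s^*$ over these landmarks. By Fact 1, we have $\hat\Sigma+I/t\succeq\Gamma/2$ except with probability $QTe^{-T/(16t)}$.

A unit vector $w$ orthogonal to the columns of $U_s$ has $w^*\hat\Sigma w=0$. It therefore satisfies $w^*\Sigma w\le1/t=M/t^2$, which is (3) for this $s$. A union bound over the $LQ$ indices finishes the proof. ∎

### 5.3 Accuracy of the Features

We first approximate a single function.

**Lemma 4.** *For every $f\in\mathcal H_k$ there are a function $f'$, determined by $k'$, and a random vector $\theta_f$ with the following properties.*

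1. $\mathbb E\|f-f'\|_P^2\le\sqrt{2\delta}\,\|f\|_k^2$ *and* $\mathbb E\|\theta_f\|^2\le\|f\|_k^2$.
2. $\mathbb E[\theta_f\cdot z(x)\mid k']=f'(x)$ *for every $x$.*
3. $\mathbb E\|\theta_f\cdot z-f'\|_P^2\le2\|f\|_k^2/t^2$.

*Proof.* Let $\Delta$ be the $L^2(P\times P)$ norm of $k-k'$. Since $|k-k'|\le2$, Lemma 1 gives $\mathbb E\Delta\le\sqrt{2\delta}$.

Let $\mathcal I$ and $\mathcal I'$ be the inclusions of $\mathcal H_k$ and $\mathcal H_{k'}$ into $L^2(P)$. The operators $\mathcal I\mathcal I^*$ and $\mathcal I'\mathcal I'^*$ are the integral operators of the two kernels. Hence
$$\mathcal I\mathcal I^*\preceq\mathcal I'\mathcal I'^*+\Delta I=BB^*,\qquad B=[\,\mathcal I',\ \sqrt\Delta\,I\,].$$
By Douglas's lemma [11], such an inequality implies $\mathcal I=BW$ for a contraction $W$. So $f=f'+\sqrt\Delta\,e$ in $L^2(P)$, with $\|f'\|_{k'}^2+\|e\|_P^2\le\|f\|_k^2$. This proves the first inequality of part 1.

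Now condition on $k'$ and the landmarks. By (2), a feature map for $k'$ sends $x$ to $h(x)$ together with the functions $\pi\mapsto\zeta_\pi(x)u_s(x)$. Each of these functions lies in the $L^2$ space of continuations from $s$. Consequently there are a vector $c$ and vector valued functions $G_s$ with
$$f'(x)=c\cdot h(x)+\sum_s\mathbb E_\pi\big[G_s(\pi)\cdot\zeta_\pi(x)u_s(x)\big],\qquad\|c\|^2+\sum_s\mathbb E_\pi\|G_s(\pi)\|^2\le\|f\|_k^2.$$

Let $\theta_f=(c,(\Theta_s)_s)$, where column $j$ of $\Theta_s$ is $M^{-1/2}G_s(\pi_{s,j})$. Then $\theta_f\cdot z(x)$ is the displayed formula with each expectation replaced by an average of $M$ samples. This gives part 2 and the rest of part 1.

The samples are independent and $|\zeta_\pi|=1$. Thus the conditional expectation of $\|\theta_f\cdot z-f'\|_P^2$ is at most
$$\frac1M\sum_s\mathbb E_\pi\mathbb E_{x\sim P}|\langle G_s(\pi),u_s(x)\rangle|^2\le\frac{\|f\|_k^2}M\,\max_s\|\mathbb E_P\,u_su_s^*\|.$$
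This is at most $\|f\|_k^2/t^2$ under (3), and at most $\|f\|_k^2$ always. Since (3) fails with probability at most $\delta\le1/t^2$, part 3 follows. ∎

The same variance reduction applies to the whole kernel matrix.

**Lemma 5.** *Let $P$ be uniform on $x_1,\dots,x_n$, let $\hat K_{ij}=z(x_i)\cdot z(x_j)$, and let $A=K+\lambda I$. Fix $c\in\mathbb R^n$ and $\eta,\gamma\in(0,1)$. Suppose*
$$t^2\ge\frac{Cn\log(2n)}{\lambda\eta^2\gamma},\qquad\delta\le\frac\gamma{4nt^2}.$$
*Then, with probability at least $1-\gamma$,*
$$\|A^{-1/2}(\hat K-K)A^{-1/2}\|\le\eta\qquad\text{and}\qquad\|(\hat K-K)c\|\le\eta\sqrt\lambda\,\|A^{1/2}c\|.$$

*Proof.* Let $K'$ be the kernel matrix of $k'$. We have $\mathbb E\|K'-K\|\le n^2\delta$. So, except with probability $\gamma/2$, both $\|K'-K\|\le\eta\lambda/2$ and (3) hold. Condition on such a kernel and landmarks. Then $K'\preceq A$, and it suffices to prove both bounds for $\hat K-K'$ with $\eta/2$ in place of $\eta$.

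Write $\hat K=H+\sum_{s,j}X_{s,j}$. Here $H$ is the Gram matrix of the vectors $h(x_i)$, and $X_{s,j}$ is the Gram matrix of the vectors $M^{-1/2}\zeta_{\pi_{s,j}}(x_i)u_s(x_i)$. The $X_{s,j}$ are independent, and $\mathbb E\hat K=K'$ by (2). For $w\in\mathbb R^n$, inequality (3) gives
$$w^\top X_{s,j}w=\frac1M\Big\|\sum_iw_i\zeta_{\pi_{s,j}}(x_i)u_s(x_i)\Big\|^2\le\rho\|w\|^2,\qquad\rho:=\frac n{t^2}.$$

Apply Fact 1 to the matrices $A^{-1/2}X_{s,j}A^{-1/2}$. Their norms are at most $\rho/\lambda$, and we may take $\mu_+=1$. The first bound fails with probability at most $2ne^{-\eta^2\lambda/(12\rho)}\le\gamma/4$.

For the second bound, independence and $X_{s,j}^2\preceq\rho X_{s,j}$ give
$$\mathbb E\|(\hat K-K')c\|^2\le\sum_{s,j}c^\top\mathbb E[X_{s,j}^2]\,c\le\rho\,c^\top Ac.$$
By Markov's inequality, it fails with probability at most $4\rho/(\eta^2\lambda)\le\gamma/4$. ∎

### 5.4 Computing with the Features

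**Lemma 6.** *Algorithm 1 takes time $\tilde O(dt^{\omega+1})$, and $z$ has dimension $\tilde O(dt^2)$. For any $b$ points, each of the following takes time $\tilde O(d\,\mathrm{MM}(b,t))$:*

* *computing all the values $\theta\cdot z(x_i)$ for a given $\theta$;*
* *computing $\sum_{i\le b}c_iz(x_i)$ for given real $c_i$.*

*Proof.* Recall that $L=\tilde O(d)$, $Q=\tilde O(1)$ and $T=\tilde O(t)$. Suppose first that $L\le t$.

For each $s$, we obtain $h_s$ and $u_s$ on the batch by multiplying by $U_s^*$ and then by $U_s$. We obtain the phases of $\psi_s$ by multiplying the $b\times LQ$ matrix of angles by the $LQ\times M$ zero-one matrix that records the continuations.

Let $V_s$ and $\Psi_s$ have rows $u_s(x_i)^\top$ and $\psi_s(x_i)^\top$. Block $\Theta_s$ of $\theta$ contributes
$$\operatorname{Re}\sum_j(V_s\bar\Theta_s)_{ij}(\Psi_s)_{ij}$$
to $\theta\cdot z(x_i)$. Block $s$ of $\sum_ic_iz(x_i)$ is $V_s^\top\operatorname{diag}(c)\Psi_s$. Every product above costs $\tilde O(\mathrm{MM}(b,t))$, and there are $LQ$ indices.

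During construction, step $l$ passes its landmarks through the earlier steps in time $\tilde O(Lt^\omega)$. It then runs Gram–Schmidt in time $\tilde O(t^3)$. Its continuations are drawn in time $\tilde O(Lt)$. Since $L\le t$, the total is $\tilde O(Lt^{\omega+1})$.

If $L>t$, drawing the paths costs $\tilde O(Lt^2)$. The phases are one product of shape $(b\times LQ)(LQ\times t^2)$. This splits into $t\lceil LQ/t\rceil=O(LQ)$ products of cost $\mathrm{MM}(b,t)$. The remaining work is $O(bt^2)=O(Lbt)$. ∎

To use Lemma 6 we need an optimizer with large batches. The following is Lan's accelerated method [16], and Appendix A.2 proves this form of its guarantee.

**Lemma 7.** *Fix a map $z$ with $\|z(x)\|\le1$, and let $F(\theta)=\mathbb E\,\ell(\theta\cdot z(x),y)$. Suppose $\ell(\cdot,y)$ is convex and $1$-Lipschitz, with $\beta$-Lipschitz derivative. Let $\mathcal B$ be a ball around $0$ or the whole space. Using $t$ minibatch gradients, each on $b$ fresh examples, one obtains $\hat\theta\in\mathcal B$ such that, for every fixed $\theta\in\mathcal B$,*
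$$\mathbb EF(\hat\theta)-F(\theta)\le\frac{4\beta\|\theta\|^2}{t^2}+\frac{\|\theta\|^2/R+R}{\sqrt{bt}}.$$

### 5.5 Overall Algorithms

We begin with linear systems, since Theorem 1 uses them as a subroutine.

---

**Algorithm 2.** $\alpha=\textbf{Solve}(x_1,\dots,x_n,y,\lambda,\eta)$

1. Set $N=\lceil\log_2(2\sqrt{1+n/\lambda}/\eta)\rceil$ and $\gamma=1/(300N)$. Take the least $t\ge2\sqrt n$ and the largest $\delta$ that Lemma 5 allows at accuracy $\eta/8$.
2. Run Algorithm 1 independently $N+1$ times on the empirical distribution. Call the implicit Gram matrices $\hat K,\hat K_0,\dots,\hat K_{N-1}$.
3. Set $r_0=y$. For $j=0,\dots,N-1$, compute $c_j\approx(\hat K+\lambda I)^{-1}r_j$ by Fact 2, as specified below, and set $r_{j+1}=r_j-(\hat K_j+\lambda I)c_j$.
4. Return $\alpha=\sum_jc_j$.

---

*Proof of Theorem 3.* Let $A=K+\lambda I$, and write $|r|=\|A^{-1/2}r\|$. Then $\mathrm{OPT}=\lambda|y|^2$.

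*Inner solves.* Let $Z$ be the real feature matrix with $\hat K=Z^\top Z$. Apply Fact 2, starting at $0$ with $b=\lceil\sqrt n\rceil$, to
$$F(\theta)=\frac1{2n}\|Z^\top\theta-r_j\|^2+\frac\lambda{2n}\|\theta\|^2.$$
From its output $\theta$, set $c_j=(r_j-Z^\top\theta)/\lambda$. The minimizer $\theta^*$ would give $c_j^*=(\hat K+\lambda I)^{-1}r_j$.

We have $F(\theta)-F(\theta^*)\ge\|Z^\top(\theta-\theta^*)\|^2/(2n)$ and $F(0)=\|r_j\|^2/(2n)$. Reducing the suboptimality by a factor $\epsilon$ therefore gives $\|c_j-c_j^*\|\le\sqrt\epsilon\,\|r_j\|/\lambda$. Since $\|A\|\le n+\lambda$,
$$\|A^{1/2}(c_j-c_j^*)\|\le\sqrt\epsilon\,(1+n/\lambda)\,|r_j|.$$
By Markov's inequality, an inverse polynomial target in Fact 2 makes this at most $|r_j|/42$, except with probability $\gamma$.

*Time.* Each inner solve uses $\tilde O(\sqrt n+\sqrt{n/\lambda})=\tilde O(t)$ batches of size at most $t$. A product with $\hat K_j$ uses $O(t)$ such batches. By Lemma 6, the total time, including construction, is $\tilde O(dt^{\omega+1})$. This is the stated bound.

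*Convergence.* The vector $c_j$ is independent of $\hat K_j$, so Lemma 5 applies to that pair. With probability at least $1-(2N+1)\gamma\ge0.99$, all inner solves and all applications of Lemma 5 succeed.

The spectral bound for $\hat K$ gives $\|A^{1/2}c_j^*-A^{-1/2}r_j\|\le|r_j|/7$. Hence
$$|r_j-Ac_j|\le\tfrac16|r_j|,\qquad\|A^{1/2}c_j\|\le\tfrac76|r_j|.$$
The spectral bound for $\hat K_j$ now gives $|r_{j+1}|\le(\frac16+\frac18\cdot\frac76)|r_j|\le|r_j|/2$.

Summing the updates shows that $y-A\alpha=r_N+\sum_j(\hat K_j-K)c_j$. By the second bound of Lemma 5,
$$\|y-A\alpha\|\le\sqrt{n+\lambda}\;2^{-N}|y|+\frac\eta8\sqrt\lambda\cdot\frac76\sum_j2^{-j}|y|\le\eta\sqrt\lambda\,|y|.$$
This is the first claim. For the second, let $e=\alpha-A^{-1}y$. The objective exceeds $\mathrm{OPT}$ by $e^\top KAe\le\|Ae\|^2\le\eta^2\,\mathrm{OPT}$. ∎

---

**Algorithm 3.** $\hat f=\textbf{Train}((x_i,y_i)_{i\le n},\ell,R)$

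1. Take $t=\lceil C\sqrt{n\log(2n)}\rceil$ and $\delta=1/(400n^2t^2)$. Build $z$ by Algorithm 1 on the empirical distribution.
2. With $\mu=R/\sqrt n$, let $\ell_\mu(p,y)=\frac1{2\mu}\int_{-\mu}^\mu\ell(p+v,y)\,dv$.
3. Run Lemma 7 for $\ell_\mu$ on the empirical distribution, with $b=t$ and with $\mathcal B$ of radius $10R$. Compute $p_i=\hat\theta\cdot z(x_i)$ for all $i$.
4. Return $\hat f=\sum_i\alpha_ik(x_i,\cdot)$, where $\alpha=\textbf{Solve}(x_1,\dots,x_n,p,1,1/2)$.

---

*Proof of Theorem 1.* The loss $\ell_\mu$ is convex, $1$-Lipschitz, and within $\mu$ of $\ell$. Its derivative is $(\ell(p+\mu,y)-\ell(p-\mu,y))/(2\mu)$, which is $(1/\mu)$-Lipschitz. Step 3 uses $O(t)$ batches of size $t$. By Lemma 6 and Theorem 3, the running time is $\tilde O(dt^{\omega+1})$.

Let $f$ minimize $\mathcal E_n$ subject to $\|f\|_k\le R$, and let $F$ be the smoothed empirical risk. Each of the following events has probability at least $0.99$.

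* $\theta_f\in\mathcal B$, by Lemma 4 and Markov's inequality.
* $\|\theta_f\cdot z-f\|_P=O(R/\sqrt n)$, for the same reason.
* $F(\hat\theta)-\min_{\mathcal B}F=O(R/\sqrt n)$, by Lemma 7 with $\beta=\sqrt n/R$ and Markov's inequality.
* The Gram matrix of $z$ satisfies $\hat K\preceq\frac32(K+I)$, by Lemma 5.
* The call to **Solve** succeeds.

The first three events give
$$\frac1n\sum_i\ell(p_i,y_i)\le\mathcal E_n(f)+O(R/\sqrt n).$$
The fourth gives $pp^\top\preceq\|\hat\theta\|^2\hat K\preceq150R^2(K+I)$, and so $p^\top(K+I)^{-1}p\le150R^2$. The fifth then gives
$$\|K\alpha-p\|^2+\alpha^\top K\alpha\le\tfrac54\cdot150R^2\le(15R)^2.$$
Thus $\|\hat f\|_k\le15R$ and $\frac1n\sum_i|\hat f(x_i)-p_i|\le15R/\sqrt n$. Since $\ell$ is Lipschitz, the empirical claim follows.

For i.i.d. examples, the Rademacher bound for a Lipschitz loss over an RKHS ball [6] gives
$$\mathbb E\sup_{\|g\|_k\le15R}\big|(\mathcal E-\mathcal E_n)(g)-(\mathcal E-\mathcal E_n)(0)\big|=O(R/\sqrt n).$$
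One more use of Markov's inequality, with failure probability $0.01$, transfers the claim to $\mathcal E$. ∎

For smooth losses a much smaller $t$ suffices, because the first-order approximation error has mean zero.

*Proof of Theorem 2.* We may assume that $n$ exceeds any fixed constant, since otherwise $g=0$ suffices. Let $P$ be the law of $x$, and take $t=\lceil n^{1/4}\rceil$ and $\delta=n^{-2}$.

Algorithm 1 draws landmarks only if $L\le t$, and in that case it draws $LT=\tilde O(\sqrt n)\le n/2$ of them. Take these from one half of the sample. On the other half, run Lemma 7 over the whole space with $b=\lfloor n/(2t)\rfloor$. Return $g=\hat\theta\cdot z$.

Since $b\le t^3$, Lemma 6 bounds the time by $\tilde O(dt\cdot t^{4.2})=\tilde O(dn^{1.3})$. With a batch of one point, it bounds the prediction time by $\tilde O(dt^2)$.

Fix $f$ with $\|f\|_k\le R$, and let $e=\theta_f\cdot z-f'$. By smoothness,
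$$\ell(\theta_f\cdot z(x),y)\le\ell(f'(x),y)+\ell'(f'(x),y)\,e(x)+\tfrac\beta2e(x)^2.$$
The middle term has mean zero by part 2 of Lemma 4. Parts 1 and 3 then give
$$\mathbb E\,\mathcal E(\theta_f\cdot z)\le\mathcal E(f)+(2\delta)^{1/4}R+\beta R^2/t^2.$$
The minibatches are independent of $z$ and $\theta_f$. Apply Lemma 7 conditionally with $\theta=\theta_f$, and use $\mathbb E\|\theta_f\|^2\le R^2$. This proves the risk bound.

For the squared loss, let $H(e)=e^2$ when $|e|\le2$, and $H(e)=4|e|-4$ otherwise. Apply the result to $H(p-y)/4$ and clip the predictions to $[-1,1]$. The claim follows from
$$(\operatorname{clip}(p)-y)^2\le H(p-y)\le(p-y)^2.\qquad∎$$

## 6 Conclusion

For the common radial and product kernels, access to the coordinates removes the quadratic cost of learning to statistical accuracy, even for arbitrary high-dimensional data. It also lowers the $n^{3/2}$ cost for smooth losses.

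The results are asymptotic and assume exact arithmetic. We do not claim that the exponents are optimal. If matrix multiplication has exponent $2$, they approach $3/2$ and $5/4$, and going below those values appears to need a different method.

## A Additional Proofs

### A.1 Standard Kernels Are Close to Chain Kernels

*Proof of Lemma 1.* Let $\epsilon>0$ be small. We approximate the one-dimensional Gaussian, then the profile $\kappa$, and then combine coordinates. The first step convolves discrete Gaussians at geometric scales, as is done in lattice sampling [21]. The second is an approximation by exponential sums, in the spirit of [7].

*The one-dimensional Gaussian.* Let $A=2\sqrt{\ln(1/\epsilon)}\ge2$ and $\tau=\pi/A$. Poisson summation gives
$$\frac\tau{\sqrt{2\pi}}\sum_{a\in\mathbb Z}e^{-a^2\tau^2/2}e^{\mathrm ia\tau r}=\sum_{j\in\mathbb Z}e^{-(r-2Aj)^2/2}.$$
For $|r|\le A$, the terms with $j\ne0$ on the right total $O(\epsilon)$. So do the terms with $|a|>\lceil A/\tau\rceil$ on the left.

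Drop the latter terms and normalize the remaining weights. Taking $r=0$ shows that the normalizer is $1+O(\epsilon)$. We obtain the characteristic function $q$ of a symmetric distribution on $O(A^2)$ points, with
$$|q(r)-e^{-r^2/2}|=O(\epsilon)\qquad\text{for }|r|\le A.$$

Let $J=\lceil5\ln(1/\epsilon)\rceil$, draw independent standard normals $g_1,\dots,g_J$, and set
$$G(r)=\prod_{j=1}^Jq(2^{-j/2}r)\;\prod_{j=1}^J\cos(2^{-J/2}g_jr).$$
Every factor lies in $[-1,1]$. We compare $G(r)$ with $e^{-r^2/2}$ in three ranges. In the last two, $e^{-r^2/2}\le\epsilon$.

* Suppose $|r|\le A$. The first product is within $O(J\epsilon)$ of $e^{-(1-2^{-J})r^2/2}$, which is within $A^22^{-J}$ of $e^{-r^2/2}$. The second product differs from $1$ by at most $JA^22^{-J}$ in expectation.
* Suppose $A<|r|\le2^{J/2}A$. Some $j\le J$ has $A/\sqrt2<2^{-j/2}|r|\le A$. That factor has absolute value at most $e^{-A^2/4}+O(\epsilon)=O(\epsilon)$.
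* Suppose $|r|>2^{J/2}A$. Each cosine has second moment at most $(1+e^{-2A^2})/2\le0.64$. So $\mathbb E|G(r)|\le0.8^J\le\epsilon$.

Thus $\mathbb E|G(r)-e^{-r^2/2}|=O(\epsilon\log^2(1/\epsilon))$ for every $r$.

Given the $g_j$, each factor of $G$ is the characteristic function of a symmetric variable with $O(A^2)$ values. Hence $G(x-x')$ is a chain kernel with $2J$ independent steps and width $O(A^2)$. Its angles are multiples of $x$.

*The profile.* By Markov's inequality, $S\in[\epsilon^C,\epsilon^{-C}]$ except with probability $\epsilon$. Conditioning on this event changes $\kappa$ by at most $\epsilon$.

Split this range into $O(\log(1/\epsilon))$ intervals $[\sigma,2\sigma]$. On each, Carathéodory's theorem replaces the conditional law of $S$ by a law on at most $m+1$ points of the interval with the same first $m$ moments. For $v=r^2/2$, the degree-$m$ Taylor polynomial of $S\mapsto e^{-Sv}$ at $3\sigma/2$ has error at most
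$$\frac{(\sigma v/2)^{m+1}e^{-\sigma v}}{(m+1)!}\le2^{-m-1}$$
on the interval. Take $m=\lceil\log_2(1/\epsilon)\rceil$. We obtain a convex combination $\sum_iw_ie^{-\sigma_ir^2/2}$ with $O(\log^2(1/\epsilon))$ terms that is uniformly within $O(\epsilon)$ of $\kappa$.

*Combining coordinates.* In the radial and product cases respectively, take
$$k'=\sum_iw_i\prod_{j=1}^dG\big(\sqrt{\sigma_i}\,(x_j-x_j')\big),\qquad k'=\prod_{j=1}^d\sum_iw_i\,G\big(\sqrt{\sigma_i}\,(x_j-x_j')\big).$$
A product of chain kernels is a chain kernel, obtained by running the chains one after another. A convex combination of chain kernels of equal length is also one: the first step picks the component, and the state remembers it. In both cases $L=2Jd$ and $Q=O(\log^3(1/\epsilon))$.

All factors lie in $[-1,1]$, so their errors add, giving $\mathbb E|k'-k|=O(d\epsilon\log^2(1/\epsilon))$. Choosing $\epsilon=(\delta/d)^2/C$ completes the proof. ∎

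### A.2 Accelerated Minibatch Descent

*Proof of Lemma 7.* The function $F$ is convex and $\beta$-smooth, and a minibatch gradient has variance at most $1/b$. Set
$$\nu=\min\Big\{\frac1{4\beta},\ \frac{R\sqrt b}{t^{3/2}}\Big\},\qquad c_j=\nu j,\qquad W_j=\sum_{i\le j}c_i.$$
Start from $\theta_0=w_0=0$. At step $j$, let $g_j$ be a minibatch gradient at
$$q_j=\frac{W_{j-1}\theta_{j-1}+c_jw_{j-1}}{W_j},$$
and update
$$w_j=\operatorname{Proj}_{\mathcal B}(w_{j-1}-c_jg_j),\qquad\theta_j=\frac{W_{j-1}\theta_{j-1}+c_jw_j}{W_j}.$$
The output is $\hat\theta=\theta_t$.

Let $D=w_j-w_{j-1}$ and $\xi=g_j-\nabla F(q_j)$. We have $\theta_j-q_j=c_jD/W_j$ and $\beta c_j^2/W_j\le1/2$. Smoothness at $q_j$, followed by convexity, gives
$$W_jF(\theta_j)\le W_{j-1}F(\theta_{j-1})+c_jF(\theta)+c_j\nabla F(q_j)\cdot(w_j-\theta)+\tfrac14\|D\|^2.$$
The projection satisfies
$$c_jg_j\cdot(w_j-\theta)\le\tfrac12\big(\|w_{j-1}-\theta\|^2-\|w_j-\theta\|^2-\|D\|^2\big).$$
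The noise satisfies
$$-c_j\xi\cdot(w_j-\theta)\le-c_j\xi\cdot(w_{j-1}-\theta)+c_j^2\|\xi\|^2+\tfrac14\|D\|^2,$$
and the first term on its right side has mean zero.

Add the three inequalities, so that the $\|D\|^2$ terms cancel. Taking expectations and summing over $j$ yields
$$W_t\big(\mathbb EF(\theta_t)-F(\theta)\big)\le\tfrac12\|\theta\|^2+\frac1b\sum_{j\le t}c_j^2.$$
Hence $\mathbb EF(\theta_t)-F(\theta)\le\|\theta\|^2/(\nu t^2)+\nu t/b$. Substituting $\nu$ gives the lemma. ∎
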